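\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\bj}{{\bf j}}
\newcommand{\full}{{\bf j}_{full}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Starvation Caused by Additional Robots in a Web Crawler Queue with Obsolescence of Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Web crawler can be modeled as a single-server first-come-first-served
queue with a finite buffer, in which robots are activated by a threshold
strategy and waiting pages become obsolete. One expects additional robots
to reduce starvation of the server. We show that they can increase it, and
we find by how much. We assume that the streams offered by the robots do
not depend on the control, and that service and obsolescence times are
independent and have phase-type distributions. Then keeping all robots
active gives at least half the throughput of any threshold strategy. If
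pages arrive one at a time, no increase of the thresholds can more than
halve the throughput. The factor two holds for every buffer size and cannot
be improved, even for one waiting place or, if large buffers are allowed,
for any fixed service distribution. In both comparisons there is no loss at
all if the obsolescence time has a nonincreasing hazard rate. With one
waiting place, a loss is excluded for all inputs and service distributions
exactly when the renewal function of the obsolescence time is concave.
\end{abstract}

\section{Introduction}

Talim, Liu, Nain and Coffman \cite{tlnc} treated the choice of the number
of active Web robots as a control problem for a finite queue. Avrachenkov,
Dudin, Klimenok, Nain and Semenova \cite{adkns} extended this model to
batch Markovian input and phase-type ($PH$) service, and let each waiting
page become obsolete after a $PH$ distributed time. They computed the
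stationary performance of any threshold strategy. Their cost criterion
balances losses and delays against starvation of the indexing machine, and
they take it as evident that starvation falls when more robots are active.

The finite buffer and obsolescence together can make this false. Let there
be one waiting place, let a service last $1$, and let a page become
obsolete after waiting for $0.5$. Suppose that a robot brings pages at
times $0$ and $0.8$. Both are served. Now activate a second robot, which
brings a page at time $0.4$. This page holds the waiting place at time
$0.8$ and becomes obsolete at time $0.9$, so only one page is served. Two
questions arise:
\begin{itemize}
\item[$\bullet$] How much throughput can additional robots destroy when the
buffer and the distributions are arbitrary?
\item[$\bullet$] Which obsolescence distributions exclude this effect?
\end{itemize}

We study these questions when the streams offered by the robots do not
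depend on the control. We compare a threshold strategy with the strategy
that keeps all robots active and, if pages arrive one at a time, with any
strategy that has higher thresholds.

In this setting the answer to the first question is one half (Theorems 2
and 3). The starvation probability can rise from almost $0$ to almost
$1/2$, and the factor two is approached for every $PH$ service
distribution, including the exponential one. The upper bound follows from
a comparison that needs no Markov assumptions (Theorem 1). For any fixed
arrival epochs, an admission rule that cannot foresee obsolescence serves
stochastically no more pages than two independent copies of the system
that admits whenever it may.

For the second question we show that a nonincreasing hazard rate is
sufficient and a concave renewal function is necessary (Theorem 4). With
one waiting place the latter condition is also sufficient. For larger
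buffers we obtain a complete answer for distributions with a monotone
hazard rate, which include all two-phase ones, but not in general.

Comparison results for finite queues without impatience go back to
Sonderman \cite{s}; see also \cite{gy}. Monotonicity results with
impatient customers are given in \cite{be} and, for a finite Markovian
queue, in \cite{jd}. Anomalies are known when service times are not
independent of the rest of the model. Whitt \cite{w} showed that a larger
buffer can make throughput arbitrarily small if service times are not
i.i.d. In \cite{ahk} throughput falls with the arrival rate, and in
\cite{js} admission control raises the workload. Both effects come from
dependence between service and patience times, which is absent here.

The closest guarantee of which we are aware is that of Gong et al.\
\cite{gong}: greedy allocation of reusable resources with random usage
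times earns half of the optimum. A similar bound for recommending
congested services is proved in \cite{abl}. In those models the decision
is a choice among several resources. For a single bounded buffer, Fung
\cite{f} gave a $2$-competitive algorithm for unit jobs with known
deadlines. We know of no earlier bound, uniform in the buffer size, for
random service and unobserved obsolescence times.

We borrow two devices: service times are assigned in the order of service,
as in \cite{s}, and two systems draw durations from a common list, as in
\cite{gong}. These do not suffice, because pages leave the two buffers for
service at different ages. The new steps are an interleaving of two copies
of the greedy system and a way to reuse partly observed obsolescence times
without disturbing their order.

Section 2 describes the model. Section 3 proves the comparison with two
greedy systems. Section 4 derives the factor two for threshold strategies
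and shows that it is sharp. Section 5 treats the second question. Section
6 gives an example with Poisson robots, and Section 7 summarizes.

\section{Mathematical Model}

The system has one server and $K-1$ waiting places, $K\ge2$. Pages are
served in order of arrival, and the server works whenever a page is
present. Service times are i.i.d.\ with distribution $F$ and mean $b_1$.
Obsolescence times are i.i.d.\ with distribution $G$, survival function
$p(x)=1-G(x)$ and mean $g_1$. A page is lost if its waiting time reaches
its obsolescence time. A page in service does not become obsolete.

Pages are offered by $N$ robots according to a batch marked Markovian
arrival process ($BMMAP$). Thus a finite irreducible Markov chain runs
independently of the system, and some of its transitions generate a batch
marked with the number of a robot. Batches of inactive robots are ignored.
A batch of an active robot is admitted as far as space permits. This is
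the third input model of \cite[Section 2]{adkns}, and it includes
independent robots and thinning of a common stream. We do not consider the
fourth model of that paper, in which the parameters of the input depend
arbitrarily on the number of active robots. The input is called
{\it ordinary} if all batches have size one. The input, the service times
and the obsolescence times are mutually independent.

A threshold strategy is an integer vector $\bj=(j_1,\dots,j_{N-1})$ with
$-1\le j_1\le\dots\le j_{N-1}\le j_N=K$. Robot $l$ is active when the
system contains at most $j_{N-l+1}$ pages. Under $\full=(K,\dots,K)$ all
robots are always active. We say that $\bj'$ {\it extends} $\bj$ if either
\begin{itemize}
\item[1.] $\bj'=\full$, or
\item[2.] the input is ordinary and $\bj\le\bj'$ componentwise.
\end{itemize}

When $F$ and $G$ are of $PH$ type, the system is a finite Markov chain
with one closed class. Let $P_{star}(\bj)$ be the stationary probability
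that it is empty. The throughput is
$$
\tau(\bj)=\frac{1-P_{star}(\bj)}{b_1}.\eqno(1)
$$

The proofs use a more general finite model. A {\it scenario} is a list of
pages $1,\dots,n$ with arrival epochs $t_1\le\dots\le t_n$ and integer
{\it limits} $c_i\ge1$. The system starts empty, and page $i$ may be
admitted only if it finds fewer than $c_i$ pages in the system. Here $F$
is any distribution on $(0,\infty)$ and $G$ is any distribution on
$(0,\infty]$. The $m$th service lasts $\sigma_m$. Simultaneous events are
processed in the following order: obsolescence, service completion
together with the start of the next service, and then arrivals in the
order of the list.

An {\it admission rule} decides on each arrival, subject to the limits. It
may use the scenario, the past of the system, independent randomization,
and the whole sequence $\sigma=(\sigma_1,\sigma_2,\dots)$. It has no other
information on obsolescence times. The {\it greedy} rule admits whenever
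the limit allows.

\section{Comparison with Two Greedy Systems}

{\it Theorem 1.} Fix a scenario and distributions $F$ and $G$. Let $Y$ be
the number of pages served under an admission rule, and let $X$ be the
number served under the greedy rule. Then $Y$ and two independent copies
$X'$, $X''$ of $X$ can be constructed so that
$$
Y\le X'+X''\quad\mbox{almost surely}.\eqno(2)
$$
In particular, ${\rm E}\,Y\le2\,{\rm E}\,X$.

\medskip
We first construct the two greedy systems and then, in Lemma 1, the
controlled one. After that the proof is deterministic.

Take independent variables $\sigma_m$, $m\ge1$, with distribution $F$ and
$L_{r,k}$, $r\ge0$, $k\ge1$, with distribution $G$. We call
$(L_{r,k})_{k\ge1}$ row $r$. Put $s_0=s_1=1$ and $m_{-1}=0$. As long as
$s_r\le n$, define {\it round} $r=0,1,\dots$ as follows.

Offer the pages $s_r,s_r+1,\dots$ to an empty greedy system. Give its
$k$th admitted page the obsolescence time $L_{r,k}$, and let its $j$th
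service last $\sigma_{m_{r-1}+j}$. Let $s_{r+2}$ be the least
$i\ge\max\{s_{r+1},s_r+1\}$ such that page $i$ finds this system empty,
and put $s_{r+2}=n+1$ if there is none. Round $r$ is the run of this
system on the pages $s_r,\dots,s_{r+2}-1$. Let $n_r\ge1$ be its number of
services, let $T_r$ be the end of its last service, and put
$m_r=m_{r-1}+n_r$.

Since $s_{r+2}\ge s_{r+1}$ and $s_{r+2}>s_r$, there is a last round $R$,
and $s_{R+1}=s_{R+2}=n+1$. The even rounds join into one greedy run on the
whole scenario, and the odd rounds join into another. These runs are
generated one busy period at a time. Each busy period uses fresh
variables, and the choice of the run to be extended depends only on the
busy periods already generated. Hence the runs are independent copies of
the greedy system, and their numbers of services satisfy
$$
X'+X''=m_R.\eqno(3)
$$

The {\it windows} $W_r=\{s_r,\dots,s_{r+1}-1\}$, $0\le r\le R$, partition
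the pages. Some of them may be empty, and $W_0$ always is. The
construction gives three properties.
\begin{itemize}
\item[(W1)] The window $W_r$ is determined by $\sigma$ and the rows
$0,\dots,r-1$.
\item[(W2)] For $r\ge1$, each page $i\in W_r$ is offered in both rounds
$r-1$ and $r$. In particular $t_i<T_{r-1}$, because an offered page either
finds the server busy or starts a service.
\item[(W3)] Each busy period of round $r$ is started by page $s_r$ or by a
page of $W_r$.
\end{itemize}

{\it Lemma 1.} The controlled system can be constructed, with its correct
distribution and with service times $\sigma$, so that the following holds
for every nonempty window $W_r$. Consider the pages of $W_r$ that are
waiting just after the last arrival of $W_r$ has been processed. Let
$\ell_1,\dots,\ell_q$ be their obsolescence times in order of arrival.
Then there are numbers $k_1<\dots<k_q$, none of which exceeds the number
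of pages admitted in round $r$, such that
$$
\ell_j\le L_{r,k_j},\qquad j=1,\dots,q.\eqno(4)
$$

Proof. We proceed window by window. When $W_r$ begins, the obsolescence
times of waiting pages from earlier windows have already been fixed. Write
$L_k=L_{r,k}$ and call this variable {\it clock} $k$. A clock is either
{\it spent} or {\it unspent}. An unspent clock has a {\it level} $e_k$,
which records that $L_k>e_k$ is known. Initially all clocks are unspent
and have level $0$. At all times the waiting pages of $W_r$, from the
oldest to the youngest, hold the unspent clocks with the smallest numbers,
in increasing order. Thus a clock can change its holder.

Let $\mathcal H$ denote the following information: $\sigma$, the
randomization of the rule, the rows $0,\dots,r-1$, the obsolescence times
already fixed, and the past of the controlled system and of the clock
states. By (W1), $\mathcal H$ determines $W_r$. We maintain two
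properties:
\begin{itemize}
\item[(i)] given $\mathcal H$, the unspent clocks are independent, and
$L_k$ has distribution $G$ conditioned to exceed $e_k$;
\item[(ii)] the age of the holder of clock $k$ is at most $e_k$.
\end{itemize}

{\it One step of the construction.} After each event, a waiting page of
$W_r$ with age $a$ and clock $k$ draws a fresh variable $\xi$ from $G$
conditioned to exceed $a$. It receives the provisional obsolescence time
$$
\ell=\left\{\begin{array}{ll}\xi,&\xi\le e_k,\\ L_k,&\xi>e_k.\end{array}\right.\eqno(5)
$$
Clearly $\ell\le L_k$. By (i) and (ii), the provisional times are
independent given $\mathcal H$, and
$P\{\ell>x\mid\mathcal H\}=p(x)/p(a)$ for $x\ge a$. This is immediate for
$x<e_k$, and for $x\ge e_k$ the probability equals
$\frac{p(e_k)}{p(a)}\cdot\frac{p(x)}{p(e_k)}$. These are the correct
conditional distributions.

Run the system to the next event, and let $a'$ be the age of the page at
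that epoch. If the page has not become obsolete, replace $e_k$ by
$\max\{e_k,a'\}$. If it becomes obsolete and $a'>e_k$, then $L_k=a'$, and
we declare the clock spent. If it becomes obsolete and $a'\le e_k$, leave
the clock unchanged. Then forget the provisional times and process the
event.

In terms of the old level,
$$
\{\ell>a'\}=\{\xi>\min(a',e_k)\}\cap\{L_k>\max(a',e_k)\},
$$
while $\{\ell=a'\}=\{\xi=a'\}$ for $a'\le e_k$. The observation therefore
imposes separate conditions on independent variables, and (i) is
preserved. Only the clock of a departing page can become spent. Hence,
after the clocks are reassigned, each remaining page holds its own former
clock or that of an older page. A newly admitted page has age $0$. So (ii)
is preserved too.

{\it The end of the window.} After the last arrival of $W_r$, draw the
times (5) once more and fix them. This gives (4), with $k_j$ the numbers
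of the clocks held. Only now add these times and row $r$ to $\mathcal H$.
The row of an empty window is added at once. Later rows are still
independent of $\mathcal H$, so (i) holds when the next window begins.

Every step either advances the system or fixes some obsolescence times,
and it does so with the correct conditional distribution given
$\mathcal H$. Take a bounded functional of the trajectory, and consider
its conditional mean in the true system given $\sigma$, the randomization,
the past and the fixed times. Evaluated along our construction, this mean
is a martingale over a bounded number of steps. Hence the constructed
trajectory has the correct distribution.

{\it The numbers of the clocks.} It remains to prove the following claim.
If a newly admitted page $i\in W_r$ receives clock $k$, then round $r$
admits at least $k$ of the pages $s_r,\dots,i$. The first holder of any
clock is a newly admitted page, so the claim gives the bound on the $k_j$.
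Since clocks pass only to younger pages, it also shows that no holder of
clock $k$ arrives before the $k$th page admitted in round $r$.

We use induction over the admissions. Each clock $l<k$ is spent or held,
so round $r$ has admitted at least $k-1$ pages before $i$. Suppose that it
has admitted exactly $k-1$, and let $z$ be the number of unspent clocks
below $k$. If clock $l$ is spent, its last holder reached age $L_l$ by
time $t_i$. The $l$th page admitted in round $r$ arrived no later than
that holder, so it is no longer waiting. Therefore page $i$ finds at most
$z+1$ pages in the system of round $r$. In the controlled system it finds
one page in service and at least $z$ waiting, and it is admitted. Hence
$z+1<c_i$, and round $r$ admits it as well. \eop

Proof of Theorem 1. We prove by induction on $r$ that the controlled
system has the following properties:
\begin{itemize}
\item[$(A_r)$] at most $m_r$ pages of $W_0\cup\dots\cup W_r$ are served;
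\item[$(B_r)$] service number $m_r+1$, if it occurs, starts no earlier
than $T_r$.
\end{itemize}
By (3), property $(A_R)$ is (2). Both properties hold for $r=0$, since
$W_0$ is empty and $T_0=t_1+\sigma_1+\dots+\sigma_{m_0}$.

Let $r\ge1$. We may assume that $Y>m_r$. Put
$S_j=\sigma_{m_{r-1}+1}+\dots+\sigma_{m_{r-1}+j}$, with $S_0=0$, and let
$\theta$ be the start of service number $m_{r-1}+1$. By $(A_{r-1})$, the
page served then has index at least $s_r$. Together with $(B_{r-1})$ and
(W2), this gives
$$
\theta\ge t_{s_r},\qquad \theta>t_i\quad\mbox{for all } i\in W_r.\eqno(6)
$$
By (W3), the last busy period of round $r$ starts no later than $\theta$.
It lasts at most $S_{n_r}$, so $T_r\le\theta+S_{n_r}$. This proves
$(B_r)$.

Suppose that $(A_r)$ fails. By $(A_{r-1})$ and the order of service, the
services $m_{r-1}+1,\dots,m_r+1$ all go to pages of $W_r$. By (6), these
$n_r+1$ pages are all waiting after the last arrival of $W_r$, and the
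$j$th of them waits at least $S_{j-1}$ without becoming obsolete. Lemma 1
then gives pages admitted in round $r$, with admission numbers
$k_1<\dots<k_{n_r+1}$, such that
$$
L_{r,k_j}>S_{j-1},\qquad j=1,\dots,n_r+1.\eqno(7)
$$

We show that round $r$ has a $j$th service, given to a page with admission
number at most $k_j$, for every $j\le n_r+1$. This is clear for $j=1$.
Suppose that it holds for some $j\le n_r$. Then the page with admission
number $k_{j+1}$ is not among the first $j$ served. Until the $j$th
service ends, it can wait only during the first $j$ services, whose total
length is $S_j$. By (7), when the $j$th service ends this page is either
still waiting or yet to be admitted. In both cases there is a further
service, given to this page or to an earlier one.

Thus round $r$ has $n_r+1$ services, which is a contradiction. \eop

The proof is unchanged if the rule may also discard waiting pages at
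arrival epochs, for instance to replace an old page by a fresh one. A
discarded page simply releases its clock. On the other hand, the rule must
not see obsolescence times. Take unit services, limits $K$, and an
obsolescence time that is infinite with small probability and equals $1/2$
otherwise. From one very large batch the greedy rule serves about one page
on average, while a rule that sees these times serves about $K$.

\section{Starvation Probability under Threshold Strategies}

{\it Theorem 2.} Let the input be a $BMMAP$ and let $F$ and $G$ be of $PH$
type. If $\bj'$ extends $\bj$, then $\tau(\bj')\ge\tau(\bj)/2$, that is,
$$
P_{star}(\bj')\le\frac{1+P_{star}(\bj)}{2}.\eqno(8)
$$

Proof. Start with an empty system and condition on the pages offered by
all robots during $[0,t]$. If $\bj'=\full$, list the pages of each batch
consecutively and give every page the limit $K$. If the input is ordinary,
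give a page of robot $l$ the limit $\min\{K,j'_{N-l+1}+1\}$ and delete the
pages with limit $0$. In both cases $\bj'$ is the greedy rule and $\bj$ is
an admission rule. The number of listed pages that are served differs by
at most $K$ from the number of services completed by time $t$. Apply
Theorem 1, average over the input, divide by $t$ and let $t\to\infty$.
Then (1) gives (8). \eop

For batch input, the condition $\bj\le\bj'$ alone would not suffice, even
without obsolescence. Take unit services. Let robots 1 and 2 offer one
page each, at times $0$ and $1/2$ respectively, and let robot 3 offer a
batch of $K$ pages at time $3/2$. The strategy $(0,0)$ serves $K+1$ pages.
The strategy $(0,1)$ misses the batch and serves two.

We next show that Theorem 2 is sharp. For two robots, let $\bj_0=(0)$ be
the strategy that activates the second robot only in an empty system.

\medskip
{\it Theorem 3.} Let $N=2$ and $\varepsilon>0$.
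\begin{itemize}
\item[(a)] For $K=2$ there are an ordinary $BMMAP$ and $PH$ distributions
$F$ and $G$ such that $P_{star}(\bj_0)<\varepsilon$ and
$P_{star}(\full)>1/2-\varepsilon$.
\item[(b)] For every $PH$ distribution $F$ there are a capacity $K$, an
ordinary $BMMAP$ and a $PH$ distribution $G$ such that
$\tau(\bj_0)>(2-\varepsilon)\tau(\full)$.
\end{itemize}

The examples are built from {\it schedules}. A schedule is a list of
epochs $0=t_1\le\dots\le t_n$, each marked with a robot, in which every
page is treated as a separate arrival. Let $\nu(\bj)$ be the mean number
of its pages served under $\bj$, starting from an empty system.

\medskip
{\it Lemma 2.} Fix a schedule, two threshold strategies, a distribution
$G$ on $(0,\infty)$, and a distribution $F$ that is of $PH$ type or is a
point mass. Let $b^*$ be, respectively, the largest mean time to
absorption from a service phase or the constant service time. Suppose that
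under both strategies, almost surely, no two events of different kinds
(arrival, obsolescence, service completion) coincide. Then for all
$\delta,\eta>0$ there is a system with ordinary $BMMAP$ input and $PH$
distributions such that, for both strategies,
$$
\bigl|(\bar t+\eta^{-1})\,\tau(\bj)-\nu(\bj)\bigr|\le\delta+nKb^*\eta,\eqno(9)
$$
where $\bar t$ is a constant with $|\bar t-t_n|\le\delta$. The mean
service time is unchanged, and so is each of $F$, $G$ that is already of
$PH$ type.

Proof. Approximate the gaps $t_{i+1}-t_i$ by independent Erlang variables.
If necessary, approximate $F$ by Erlang distributions of the same mean,
and $G$ by $PH$ distributions, which are weakly dense \cite{a}. By the
assumption on coincidences, the number served is almost surely unchanged
by small perturbations that keep the order of arrivals. It is at most $n$,
so the approximation can be chosen to change both means by at most
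$\delta$. Let $\bar t$ be the mean total length of the gaps.

Repeat the randomized schedule, with independent exponential pauses of
rate $\eta$ between repetitions. This is an ordinary $BMMAP$. The work left
at the start of a pause has mean at most $Kb^*$. Hence a repetition finds
the system nonempty with probability at most $Kb^*\eta$, which changes the
mean number of its served pages by at most $nKb^*\eta$. Later repetitions
do not affect these pages. The mean cycle length is $\bar t+\eta^{-1}$,
and (9) follows. \eop

Proof of Theorem 3. (a) Repeat the example of Section 1 $m$ times with
period $2+\rho$, where $\rho>0$. Then $n=3m$, $\nu(\bj_0)=2m$ and
$\nu(\full)=m$. In (9) take $\delta=1$, let $m\to\infty$, and then let
$\eta,\rho\to0$. The two throughputs tend to $1$ and $1/2$, and $b_1=1$.

(b) Let $d$ be a large integer and put $K=d^3$. Choose an integer $M$ with
$K(1-1/d)^M\le1$. A page is {\it long}, with obsolescence time $d$, with
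probability $1/d$. Otherwise it is {\it short}, with obsolescence time
$1/(2M)$. Robot 1 offers a group of $K$ pages at each of the times $0$ and
$d-1$. Robot 2 offers such a group at each of the times $1/M,2/M,\dots,1$.
Put $Z(t)=\min\{m:\sigma_1+\dots+\sigma_m>t\}$. At most $Z(t)$ services
start in $[0,t]$, and $Z(t)/t\to1/b_1$ almost surely and in mean.

Consider $\bj_0$. With probability tending to one as $d\to\infty$, the
first group puts between $d^2/2$ and $2d^2$ long pages into the buffer,
and $Z(2d)<d^2/2$. Then the server is busy throughout $[0,d)$, robot 2
delivers nothing, and at least $K-1-2d^2$ pages of the last group are
admitted. With probability tending to one, at least $d^2/2$ of them are
long, and the server stays busy until time $2d-1$. Hence
$$
\nu(\bj_0)\ge(2-o(1))\,d/b_1.
$$

Consider $\full$, and let each waiting page keep a fixed place in the
buffer. Every group fills all places. A place that is free just before
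time $d-1$ has either passed a page to the server or received a short page
from each of the $M$ groups of robot 2. So the mean number admitted from
the last group is at most
$1+{\rm E}\,Z(d)+K(1-1/d)^M\le{\rm E}\,Z(d)+2$. Only long pages of this
group can start service after time $d+1$. Hence
$$
\nu(\full)\le{\rm E}\,Z(d+1)+\frac{{\rm E}\,Z(d)+2}{d}=(1+o(1))\,d/b_1.
$$
Fix a large $d$ and apply Lemma 2 with small $\delta$ and $\eta$. \eop

\section{Case of Monotone Starvation Probability}

Call a $PH$ distribution $G$ {\it safe for capacity} $K$ if
$P_{star}(\bj')\le P_{star}(\bj)$ whenever $\bj'$ extends $\bj$, for every
number of robots, every $BMMAP$ and every $PH$ service distribution. Let
$g$ be the density of $G$, let $h=g/p$ be its hazard rate, and let
$u=\sum_{k\ge1}g^{*k}$ be its renewal density. The function $u$ is
continuous, and standard renewal theory \cite{a} gives
$$
u(0)=h(0),\quad \lim_{x\to\infty}u(x)=\frac1{g_1},\quad
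\int_0^\infty\Bigl(u(x)-\frac1{g_1}\Bigr)dx=\frac{c_G^2-1}{2},\eqno(10)
$$
where $c_G^2$ is the squared coefficient of variation of $G$. The renewal
function is concave exactly when $u$ is nonincreasing.

\medskip
{\it Theorem 4.} Let $G$ be of $PH$ type.
\begin{itemize}
\item[(a)] If $h$ is nonincreasing, then $G$ is safe for every $K\ge2$.
\item[(b)] If $G$ is safe for some $K\ge2$, then $u$ is nonincreasing.
\item[(c)] If $u$ is nonincreasing, then $G$ is safe for $K=2$.
\end{itemize}

Brown \cite{b} proved that a nonincreasing hazard rate implies a concave
renewal function, and Yu \cite{y} showed that the converse fails for
general distributions.

Part (c) needs a lemma on a single waiting place. Its analytic content is
known. The on--off process below is a regenerative phenomenon in the sense
of Kingman \cite{k}, and the nonnegativity of the differences in (12) is
also contained in Theorems 2.6 and 2.17 of Alfonsi \cite{al}. What we add
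is the identification with the occupancy of the buffer.

\medskip
{\it Lemma 3.} Let $u$ be nonincreasing. Pages are offered at times
$x_1\le\dots\le x_q<T$ to one free place, which they leave only by
obsolescence. Let $w_i$ be the probability that the place is occupied at
time $T$ if pages $1,\dots,i-1$ are ignored and the others are admitted
greedily. Put $w_{q+1}=0$. Then $w_1\ge\dots\ge w_{q+1}$, and no admission
rule gives an occupancy probability larger than $w_1$.

Proof. By (10), $u(0)\ge1/g_1>0$. Consider a process with independent
alternating on and off periods, which is on at time $0$. On periods are
exponential with rate $u(0)$. Off periods have survival function
$u(x)/u(0)$ and may be infinite. Let $\pi(x)$ be the probability of being
on at time $x$. Conditioning on the start of the current off period gives
$1=\pi+\pi*u$. Conditioning on the last renewal in a renewal process with
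distribution $G$ gives $1=p+p*u$. This Volterra equation has a unique
locally bounded solution, so $\pi=p$. We claim that
$$
w_i=P\{\mbox{the process is on at } T-x_j \mbox{ for some } j\ge i\}.\eqno(11)
$$

Let $J$ be the next page admitted after $i$, with $J=q+1$ if there is
none. Then $w_i=p(T-x_i)+{\rm E}\,w_J$, and $P\{J\le j\}=1-p(x_j-x_i)$ for
$i<j\le q$. Writing $w_J=\sum_{j=J}^{q}(w_j-w_{j+1})$, we obtain
$$
\sum_{j=i}^{q}(w_j-w_{j+1})\,p(x_j-x_i)=p(T-x_i),\qquad i=1,\dots,q.\eqno(12)
$$
The probabilities on the right of (11) satisfy the same triangular system.
To see this, split the event that the process is on at $T-x_i$ according
to the largest $j\ge i$ for which it is on at $T-x_j$. The process starts
afresh at that time, because on periods are exponential. This proves (11),
and hence $w_i\ge w_{i+1}$. So admitting a page is at least as good as
rejecting it when the later decisions are greedy. Backward induction
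completes the proof. \eop

Proof of Theorem 4. For (a) and (c) it suffices, by the proof of Theorem
2, to show that ${\rm E}\,Y\le{\rm E}\,X$ in every scenario with limits at
most $K$. We use the same sequence $\sigma$ in both systems and condition
on it.

(a) In the greedy system, list in order of arrival all admitted pages that
have not become obsolete, including those already served. Let $a_k$ be the
age of the $k$th page if it is waiting, $+\infty$ if its service has
begun, and $-\infty$ if the list has no $k$th page. Define $a'_k$ likewise
for the controlled system. Both sequences are nonincreasing in $k$. We
couple the systems so that $a_k\ge a'_k$ for all $k$ at all times,
processing the greedy system first at simultaneous events. As long as this
holds, each service starts and ends no later in the greedy system.

Put $h(+\infty)=0$. If both lists have a $k$th page, delete both pages at
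rate $h(a_k)$, and delete only the page of the controlled system at rate
$h(a'_k)-h(a_k)\ge0$. If only the greedy list has a $k$th page, delete it
at rate $h(a_k)$. These rates give the correct marginal distributions, and
each deletion preserves the inequalities.

Suppose that the controlled system admits a page. If the greedy list is
longer, it already has a page in the new position. If the lengths are
equal, the greedy system contains no more pages than the controlled one,
so it admits the page too. Finally, when the controlled system starts its
$k$th service, the greedy system has completed $k-1$ services and has a
$k$th page in its list. Hence $a_k=+\infty$. Admissions and service starts
in the greedy system alone only increase the $a_k$. So the inequalities
persist, and $X\ge Y$.

(b) Suppose that $u(x)<u(y)$ for some $0<x<y$. A renewal process with
distribution $G$ has a point in $(z,z+\Delta]$ with probability
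$$
\phi(z)=\int_z^{z+\Delta}u(s)\,p(z+\Delta-s)\,ds=\Delta\,u(z)+o(\Delta).
$$
Fix $\Delta>0$ with $\phi(x)<\phi(y)$, and let every service last
$y+\Delta$. Robot 1 offers a page at time $0$. One page is offered at each
time $ky/m$, $k=1,\dots,m$, by robot 3 if this time is less than $y-x$ and
by robot 2 otherwise. Compare $\bj=(0,1)$ with $\bj'=(1,1)$.

For any $K\ge2$, at most one page waits under either strategy. Two pages
are served, unless the page waiting at time $y$ becomes obsolete by time
$y+\Delta$, in which case one is served. As $m\to\infty$, the obsolescence
epochs up to the first one after $y$ converge to those of a renewal
process. This process starts at $y-x$ under $\bj$ and at $0$ under $\bj'$.
Hence $\nu(\bj)\to2-\phi(x)$ and $\nu(\bj')\to2-\phi(y)$. For a large $m$,
Lemma 2 gives a system with the same $G$ and $\tau(\bj')<\tau(\bj)$.

(c) All limits are $1$ or $2$, so the buffer is empty whenever a service
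starts. Describe such a start by the pair $(t,i)$, where $t$ is the time
and $i$ is the first page not yet processed, and order these pairs
componentwise. Let $V_m(t,i)$ be the mean number of the services
$m,\dots,n$ that the greedy rule performs if service $m$ starts at
$(t,i)$. Put $V_{n+1}=0$. Let $T=t+\sigma_m$, and let $f$ be the first page
with $t_f\ge T$, or $f=n+1$ if there is none. Then
$$
V_m(t,i)=1+w\,V_{m+1}(T,f)+(1-w)\,V_{m+1}(t_f,f+1),\eqno(13)
$$
where the last term is $0$ if $f=n+1$. Here $w$ is the greedy occupancy
probability of Lemma 3 at time $T$, for the pages of limit $2$ among
$i,\dots,f-1$.

We show by backward induction that $V_m$ is nonincreasing. Let
$(t,i)\le(t',i')$, and let $T'$, $f'$, $w'$ correspond to the second pair.
If $f<f'$, then $(T,f)\le(t_f,f+1)\le(T',f')$, and so
$$
V_m(t,i)\ge1+V_{m+1}(T',f')\ge V_m(t',i').
$$
If $f=f'$, then $w\ge w'$. Indeed, ignoring the first pages does not
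increase the occupancy probability, by Lemma 3, and there are no arrivals
in $[T,T')$. Moreover,
$V_{m+1}(T,f)\ge V_{m+1}(T',f)\ge V_{m+1}(t_f,f+1)$. So (13) again gives
$V_m(t,i)\ge V_m(t',i')$.

Under any rule, the conditional probability that a page is waiting at time
$T$ is at most $w$, by Lemma 3. If none is waiting, the next service
starts no earlier than $(t_f,f+1)$. A second backward induction therefore
bounds the conditional mean number of remaining services by $V_m(t,i)$.
The first service starts no earlier than $(t_1,2)$, so
${\rm E}\,Y\le V_1(t_1,2)={\rm E}\,X$. \eop

{\it Corollary 1.} Let $G$ be of $PH$ type and let $K\ge2$. If $c_G^2<1$
or $h(0)<1/g_1$, then $G$ is not safe for capacity $K$. If $h$ is
monotone, in particular if $G$ has two phases, then $G$ is safe for
capacity $K$ if and only if $c_G^2\ge1$.

Proof. If $G$ is safe, then $u\ge1/g_1$ by Theorem 4(b), and (10) gives
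the first statement. If $h$ is nonincreasing, then $G$ is safe by Theorem
4(a), and hence $c_G^2\ge1$. If $h$ is nondecreasing and not constant,
then $p(x+y)\le p(x)p(y)$, with strict inequality on an open set.
Integration over $x,y\ge0$ gives $c_G^2<1$. Finally, for two phases the
probability of the first phase given survival solves an autonomous scalar
differential equation, so it is monotone in time. The hazard rate is an
affine function of this probability. \eop

In \cite{adkns} exponential obsolescence is considered unrealistic because
it makes fresh pages expire too readily. By Corollary 1, every $PH$
distribution with the same mean and a smaller initial hazard rate is
unsafe.

\section{Numerical Example}

The inputs in Theorem 3 are nearly deterministic, but the effect also
occurs with Poisson robots. Let $K=2$, and let two robots offer
independent Poisson streams of rate $10$ each. Let every service last $1$,
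and let the obsolescence time be a constant $d\in(1/2,1)$.

Suppose that pages arrive at rate $\lambda$ during a service. The buffer
is empty at its end in two cases. Either no page arrives, or the first one
arrives at a time $s<1-d$ and none arrives after $s+d$. The total
probability is
$$
\alpha(\lambda)=e^{-\lambda}+\lambda(1-d)\,e^{-\lambda(1-d)}.
$$
We have $\lambda=10$ under $\bj_0$ and $\lambda=20$ under $\full$. Under
both strategies an idle period has mean $1/20$, so
$P_{star}=\alpha(\lambda)/(20+\alpha(\lambda))$. Table 1 lists some
values.

\begin{center}
Table 1: Starvation Probability with Two Poisson Robots\\ \vspace{2mm}
\begin{tabular}{|c|c|c|}
\hline
$d$ & $P_{star}(\bj_0)$ & $P_{star}(\full)$\\
\hline
0.90 & 0.01806 & 0.01335\\
0.95 & 0.01494 & 0.01806\\
0.99 & 0.00451 & 0.00812\\
\hline
\end{tabular}
\end{center}

For $d=0.99$, keeping the second robot active raises the starvation
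probability by about 80\%. The probability of an empty buffer at the end
of a service is continuous under Erlang approximation of the two
constants, so the reversal persists for $PH$ distributions.

\section{Conclusion}

Additional robots can fill a finite buffer with pages that expire before
they are served. When the offered streams do not depend on the control,
activating all robots, or raising thresholds for ordinary input, costs at
most half of the throughput, and this constant is sharp. A search for
optimal thresholds therefore cannot in general assume that starvation is
monotone. For ordinary input of this kind it may do so if the obsolescence
hazard rate is nonincreasing.

For one waiting place, the safe $PH$ distributions are exactly those with
a concave renewal function. For $K\ge3$ we have not determined which
distributions with a concave renewal function and a non-monotone hazard
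rate are safe.

\end{document}
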